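\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Pt}{\mathcal{P}_t}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SVD}{SVD}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Convergence of Low-rank Momentum Factorization:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MoFaSGD saves memory by storing a rank-$r$ factorization of the momentum. The main theorem of Mahdavinia and Mahdavi (2025) asserts that it drives the average nuclear norm of the gradient to zero at rate $O(1/\sqrt T)$. We show that this theorem is false, so it has no proof at full strength. For every $r$ below full rank, the method stalls on a convex quadratic with exact gradients that meets all the hypotheses. We then prove a corrected theorem in about a page. For the unchanged method, the bound needs one more term, the average projection residual. After a change to one line of the method, the asserted bound holds with absolute constants and the same optimizer state. A second variant keeps rank-$r$ steps at the price of a dimension factor, which is unavoidable in the leading term. The noise term must also be corrected, since no algorithm attains the asserted one under the stated assumption. The proof rests on two triangle inequalities and never estimates how well the stored momentum approximates anything.
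\end{abstract}

\section{Introduction}

Muon \citep{muon} updates an $m\times n$ weight matrix along the polar factor of a momentum buffer of the same size. MoFaSGD \citep{mm} keeps only a rank-$r$ buffer. It projects each gradient onto the tangent space at that buffer, adds the result to the decayed buffer, truncates to rank $r$, and steps along the polar factor. Theorem~4.5 of \citet{mm} asserts that
\begin{equation}\label{eq:claim}
\frac1T\sum_{t=0}^T\E\|\nabla\Ls(W_t)\|_*
\le O\Big(\frac{\Delta}{\eta T}+\eta L+\frac{\sigma}{\sqrt T}\Big),
\qquad \Delta=\Ls(W_0)-\E\,\Ls(W_{T+1}).
\end{equation}
Its hypotheses are Assumptions~\ref{as:smooth} and~\ref{as:noise} below, a first gradient of rank at most $r$, decay $\beta\le1/3$, and step size $\eta\le1$. The rate $O(1/\sqrt T)$ is then deduced for $\eta=\Theta(\sqrt{\Delta/(LT)})$.

\textbf{Challenges in Analyzing Factorized Momentum.}
The published argument compares the buffer with an uncompressed momentum. That comparison cannot succeed, because the tangent projection discards a whole block of the gradient. The block may vanish at initialization and grow later without the optimizer ever seeing it.

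\subsubsection*{Contributions}
We consider three questions.
\begin{itemize}
\item[\textbf{(Q1)}] Does MoFaSGD satisfy \eqref{eq:claim} under the stated hypotheses?
\item[\textbf{(Q2)}] What can be proved for the unchanged method, and how simply?
\item[\textbf{(Q3)}] Can a method with the same amount of state recover the asserted rate?
\end{itemize}
The answer to (Q1) is no (Theorem~\ref{thm:false}). We therefore do not prove the published statement. Theorem~\ref{thm:main} answers (Q2) and (Q3) with one argument. If a step $D$ is a polar factor of $A=H+\beta M$, where $H$ is the gradient information and $M$ is the buffer, then in the appropriate norm
\[
\|H\|\le\|A\|+\beta\|M\|,\qquad \ip HD\ge\|A\|-\beta\|M\|.
\]
Summed over time, these inequalities bound the gradient information by the progress made. Only the size of the buffer enters. We also give a three-line proof of the other theorem of \citet{mm}, on the optimality of the tangent projection (Theorem~\ref{thm:proj}).

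\section{Related Work}

\noindent\textbf{Analyses of Normalized Momentum.}
The usual approach combines a descent inequality with a bound on the distance from the momentum to the gradient \citep{cm,lihong,shen}. Rank-constrained steps have been analyzed in Ky Fan norms by \citet{numuon} and \citet{orthdion}. Our Lemma~\ref{lem:descent} is the standard descent inequality. Lemma~\ref{lem:align} draws on two earlier ideas. The norm of the momentum serves as an energy in the Lyapunov analyses of \citet{lionk} and \citet{chenliliu}. Lemma~D.4 of \citet{mm} treats the decayed, uncompressed momentum as a small perturbation. We apply these ideas directly to the compressed buffer.

\noindent\textbf{Non-convergence.}
\citet{golore} show that noise can prevent GaLore from converging. \citet{osd} identify a vanishing projection of a nonzero gradient as the case that subspace descent must exclude. Reductions of Muon to scalar sign dynamics appear in \citet{parshakova} and \citet{gonon}. Proposition~\ref{prop:noise} uses the classical rare-event construction for heavy-tailed noise \citep{ny}; see \citet{hubler} for sharp nuclear-norm lower bounds.

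\noindent\textbf{Restoring Convergence.}
MLorc \citep{mlorc} computes its step from the full gradient and a compressed buffer, and its Lion version has a large-batch guarantee. Our full-step variant borrows this order of operations. \citet{pmrc} instead add the discarded gradient to a projected Muon step. GoLore \citep{golore} uses random subspaces, and DRAM \citep{dram} combines principal and random subspaces for Muon. Our probing variant borrows that combination.

\noindent\textbf{Positioning This Work.}
We know of no earlier refutation or correction of \eqref{eq:claim}. Our contributions are the counterexamples for MoFaSGD and the short common proof. We do not claim the design ideas behind the two variants.

\section{Preliminaries}

\noindent\textbf{Notation and Conventions.}
Matrices are real and $m\times n$ unless stated otherwise. After transposing if necessary, $d:=\min(m,n)=n$, and $1\le r\le d$. We write $\ip XY=\operatorname{tr}(X^\top Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Ky Fan norm $\|X\|_{(k)}$ is the sum of the $k$ largest singular values, so $\|X\|_{(k)}\le\|X\|_{(d)}=\|X\|_*$. We use the textbook inequalities
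\[
|\ip XY|\le\|X\|_*\|Y\|_2,\qquad \|PXQ\|\le\|P\|_2\,\|X\|\,\|Q\|_2,
\]
the second for any unitarily invariant norm \citep[Chapter~IV]{bhatia}.

A truncated singular value decomposition is written $\SVD_k(X)=U\Sigma V^\top$, where $U$ and $V$ have $k$ orthonormal columns. Ties are broken by any measurable rule. The matrix $\Pol_k(X)=UV^\top$ satisfies
\begin{equation}\label{eq:polar}
\|\Pol_k(X)\|_2=1,\qquad \ip X{\Pol_k(X)}=\|X\|_{(k)}.
\end{equation}

\section{Factorized Momentum with Spectrally Normalized Steps}

Section~\ref{sec:alg} describes MoFaSGD and two variants. Section~\ref{sec:theory} states the results, which are proved in Appendix~\ref{app}.

\subsection{The Algorithms}\label{sec:alg}

Let $W_0$ be deterministic, and let $G_t$ be an estimate of $\bar G_t=\nabla\Ls(W_t)$. The state entering step $t\ge0$ is $\hat M_{t-1}=U_t\Sigma_tV_t^\top$, starting from $\hat M_{-1}=\SVD_r(G_0)$. The orthogonal projection onto its tangent space is
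\[
\Pt X=X-(I-U_tU_t^\top)X(I-V_tV_t^\top).
\]
All three methods have the form
\begin{equation}\label{eq:template}
A_t=H_t+\beta\hat M_{t-1},\qquad D_t=\Pol_k(A_t),\qquad W_{t+1}=W_t-\eta D_t,
\end{equation}
with the following choices.
\begin{center}
\begin{tabular}{lccc}
\toprule
Method & $H_t$ & $k$ & New state $\hat M_t$\\
\midrule
MoFaSGD & $\Pt G_t$ & $r$ & $\SVD_r(A_t)$\\
Full-step variant & $G_t$ & $d$ & $\SVD_r(\Pt A_t)$\\
Probing variant & $G_t\Pi_t$ & $r$ & $\SVD_r(A_t)$\\
\bottomrule
\end{tabular}
\end{center}
In the first and third rows, one decomposition gives both the state and the step $D_t=U_{t+1}V_{t+1}^\top$. The first row is Algorithm~1 of \citet{mm}, whose QR factorizations are a fast way to compute $\SVD_r(A_t)$.

\subsubsection*{The Full-step Variant}
Here $\Pt A_t=\Pt G_t+\beta\hat M_{t-1}$, so the rule for the state is exactly that of MoFaSGD. Only the line that updates the weights changes. The state still takes $O((m+n)r)$ memory, but each step needs the polar factor of a full matrix, as in Muon.

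\subsubsection*{The Probing Variant}
Partition $\{1,\dots,d\}$ into $q=\lceil d/r\rceil$ blocks of size at most $r$. At step $t$, draw a block $J_t$ uniformly, independently of $G_t$ and the past. Let $Q_t$ be an orthonormal basis for the span of the columns of $V_t$ and the coordinate vectors $e_j$, $j\in J_t$. Put $\Pi_t=Q_tQ_t^\top$.

Since $A_t=A_t\Pi_t$, we compute $\SVD_r(A_t)$ as $\SVD_r(A_tQ_t)Q_t^\top$. This ensures $D_t=D_t\Pi_t$. The gradient is needed only through the linear sketch $G_tQ_t$, which has at most $2r$ columns. Given the sketch, the new factors cost $O((m+n)r^2)$ operations, as in MoFaSGD.

\subsection{Convergence and Theoretical Analysis}\label{sec:theory}

\subsubsection*{Definitions and Assumptions}
The two assumptions of \citet{mm} are as follows.

\begin{assumption}\label{as:smooth}
For all $W,W'$, $\|\nabla\Ls(W)-\nabla\Ls(W')\|_*\le L\|W-W'\|_2$.
\end{assumption}

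\begin{assumption}\label{as:noise}
The oracle $\nabla\Ls(W,\xi)$ has mean $\nabla\Ls(W)$, and $\E\|\nabla\Ls(W,\xi)-\nabla\Ls(W)\|_*\le\sigma$.
\end{assumption}

Fix $T\ge1$ and write $\operatorname{avg}Z_t=\frac1{T+1}\sum_{t=0}^T\E Z_t$. The stationarity measure, the gradient error and the projection residual are
\[
S=\operatorname{avg}\|\bar G_t\|_*,\qquad
\nu=\operatorname{avg}\|G_t-\bar G_t\|_*,\qquad
\rho=\operatorname{avg}\|G_t-\Pt G_t\|_*.
\]
Assumption~\ref{as:noise} gives $\nu\le\sigma$. Our upper bounds need only $\nu<\infty$, and are expressed through
\[
\B=\frac{\Delta}{\eta(T+1)}+\frac{\eta L}2+\nu .
\]

\subsubsection*{Proof Outline}
The counterexample couples two diagonal blocks. Moving in the first creates a gradient in the second, which the tangent projection erases. For the upper bounds, smoothness gives $\operatorname{avg}\ip{G_t}{D_t}\le\B$, and the two triangle inequalities give $\operatorname{avg}\|H_t\|_{(k)}\le10\operatorname{avg}\ip{H_t}{D_t}$. It remains to compare $H_t$ with $G_t$ within a single step. No uncompressed momentum is introduced, and no error recursion is unrolled.

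\subsubsection*{Results}
We begin with Theorem~4.3 of \citet{mm}. As in their proof, the comparison is among sketches with prescribed column spaces.

\begin{theorem}[Optimality of the tangent projection]\label{thm:proj}
Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have orthonormal columns. Let $X\in\R^{m\times r}$ and $Y\in\R^{n\times r}$ have column spaces inside those of $U$ and $V$, respectively. For scalars $\alpha_1,\alpha_2,\alpha_3$, put
$\tilde G=\alpha_1XX^\top G+\alpha_2GYY^\top+\alpha_3XX^\top GYY^\top$.
In every unitarily invariant norm,
\[
\|G-\tilde G\|\ge\|(I-UU^\top)G(I-VV^\top)\|.
\]
Equality holds if $X^\top X=Y^\top Y=I_r$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,1,-1)$.
\end{theorem}

The smallest residual can still be large. For $r<d$, define the $m\times n$ matrices
\[
E=\frac1r\sum_{i=1}^re_ie_i^\top,\qquad F=\frac1{d-r}\sum_{i=r+1}^de_ie_i^\top .
\]
For $c\in[1,2]$, consider the nonnegative convex quadratic
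\begin{equation}\label{eq:example}
\Ls_c(W)=\tfrac12(x-c)^2+\tfrac12(y-x)^2,\qquad x=\ip EW,\quad y=\ip FW .
\end{equation}

\begin{theorem}[Failure of the published bound]\label{thm:false}
Let $1\le r<d$, start at $W_0=0$, and use exact gradients. Then $\Ls_c$ satisfies both assumptions with $L=5$ and $\sigma=0$. Moreover, $\rank G_0=r$ and $\Delta\le c^2/2$.
\begin{itemize}
\item[(a)] Fix $\beta\in[0,1)$ and $\eta>0$. For all but countably many $c\in[1,2]$, the iterates of MoFaSGD satisfy $\|\nabla\Ls_c(W_t)\|_*\ge1/2$ for every $t$, however ties are broken.
\item[(b)] Fix $\beta\in[0,1)$. There is a single $c$ for which the conclusion of (a) holds at every step size $\eta=T^{-1/2}$, $T\ge1$. For these runs $\Delta\to c^2/4$, so $\eta=\Theta(\sqrt{\Delta/(LT)})$.
\item[(c)] Any method with $\|W_{t+1}-W_t\|_*\le r\eta$ has $\|\nabla\Ls_1(W_t)\|_*\ge1/4$ for $t\le(d-r)/(2r\eta)$. If it guarantees $S\le C_1\Delta/(\eta T)+C_2\eta L$ for all $T$ and $\eta\le1$, with $C_1,C_2\ge0$ independent of $T$ and $\eta$, then $C_1\ge(d-r)/(4r)$.
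\end{itemize}
\end{theorem}

\begin{remark}
In (b), the left side of \eqref{eq:claim} is at least $1/2$ and the right side tends to zero. Both \eqref{eq:claim} and its tuned form therefore fail, even if the hidden constant depends on the instance.

The gap in the published proof is in Lemma~D.5, which bounds the compression error. Its recursion has a forcing term $\eta Lt$. The sum of these terms has order $\eta LT^2$, but is recorded as having order $\eta LT$. That proof also omits the truncation error and assumes that the ranges of the $U_t$ are nested. Neither step is valid in general, although both are harmless on \eqref{eq:example}.
\end{remark}

The corrected convergence theorem needs no condition on $\rank G_0$ and no upper bound on $\eta$.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumption~\ref{as:smooth} hold, and let $0\le\beta\le1/3$, $\eta>0$ and $\nu<\infty$.
\begin{itemize}
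\item[(a)] MoFaSGD satisfies $\;\rho-\nu\le S\le20\B+21\rho+\nu$.
\item[(b)] The full-step variant satisfies $\;S\le10\B+\nu$.
\item[(c)] The probing variant satisfies $\;S\le10\lceil d/r\rceil\B+\nu$.
\end{itemize}
\end{theorem}

\begin{remark}
The published proof takes batches of size $T$ and uses the estimate $\E\|G_t-\bar G_t\|_*\le\sigma/\sqrt T$. This estimate is an additional hypothesis. It holds, for example, if $G_t$ averages $T$ independent unbiased samples of Frobenius variance at most $\sigma^2/d$, because $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Under it, part (b) gives \eqref{eq:claim} for the full-step variant with explicit constants:
\[
\frac1T\sum_{t=0}^T\E\|\nabla\Ls(W_t)\|_*\le\frac{10\Delta}{\eta T}+10\eta L+\frac{22\sigma}{\sqrt T}.
\]
If $\bar\Delta>0$ is an upper bound on $\Delta$ and $\eta=\sqrt{\bar\Delta/(LT)}$, the right side is at most $(20\sqrt{L\bar\Delta}+22\sigma)/\sqrt T$.

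With the same choices and $\bar\Delta$ independent of $T$, part (a) shows that MoFaSGD has $S=O(T^{-1/2})$ if and only if $\rho=O(T^{-1/2})$. When $r=d$ we have $\rho=0$. Thus the noiseless case of the published theorem is true exactly when $r=d$. Finally, Theorem~\ref{thm:false}(c) shows that the coefficient of $\Delta/(\eta T)$ in part (c) has the best possible order for $r\le d/2$.
\end{remark}

The last two results justify the form of the correction. First, Assumption~\ref{as:noise} alone cannot give a term $\sigma/\sqrt T$ with a universal constant, whatever the algorithm or batch size.

\begin{proposition}\label{prop:noise}
Let $m=n=r=1$. For any algorithm that starts at $0$ and makes at most $N$ gradient oracle calls, there is an instance satisfying both assumptions with $L=1$ and $\sigma=2$ on which $\Delta\le1/2$ and $S\ge1/2$.
\end{proposition}

Second, $\rho$ cannot be removed from Theorem~\ref{thm:main}(a) by measuring only the tangent part of the gradient.

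\begin{proposition}\label{prop:cycle}
Let $m=n=2$, $r=1$ and $\beta\in(0,1)$. There are a nonnegative convex quadratic and a bounded unbiased estimate $G_0$ of rank at most one with the following property. For every $\eta>0$, MoFaSGD with exact gradients at all $t\ge1$ has $\operatorname{avg}\|\Pt\bar G_t\|_*\ge2/3$. Yet $\B+\nu=O(T^{-1/2})$ when $\eta=T^{-1/2}$.
\end{proposition}

\section{Conclusion}

The published convergence theorem for MoFaSGD fails at every rank below full rank. The obstruction is the part of the gradient discarded before the step is chosen. Truncating the stored momentum costs only a constant factor in our bounds, which is why the corrected theorem has a short proof.

\noindent\textbf{Limitations and Future Directions.}
Theorem~\ref{thm:main} either adds a residual term or changes the algorithm, and it gives convergence only as the gradient error $\nu$ tends to zero. The factor $d/r$ is shown to be necessary only in the term $\Delta/(\eta T)$. Our counterexamples use exact symmetries and do not contradict the experiments of \citet{mm}. We have not tested the variants empirically. It would be useful to find natural conditions on the loss that make $\rho$ small for the unchanged method.

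\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Optimality of the Tangent Projection}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Put $P=I-UU^\top$ and $Q=I-VV^\top$. Since $PX=0$ and $Y^\top Q=0$, we have $PGQ=P(G-\tilde G)Q$, and hence $\|PGQ\|\le\|G-\tilde G\|$. In the equality case $XX^\top=UU^\top$ and $YY^\top=VV^\top$, so $G-\tilde G=PGQ$.
\end{proof}

\subsection{The Counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
The gradient is
\[
\nabla\Ls_c(W)=(2x-y-c)E+(y-x)F .
\]
Since $\|E\|_*=\|F\|_*=1$, both $x$ and $y$ are $1$-Lipschitz in the spectral norm. Assumption~\ref{as:smooth} follows with $L=3+2=5$. Also $G_0=-cE$ has rank $r$, and $\Delta\le\Ls_c(0)=c^2/2$. As $E$ and $F$ occupy disjoint diagonal blocks,
\begin{equation}\label{eq:lower}
\|\nabla\Ls_c(W)\|_*=|2x-y-c|+|y-x|
\ge\tfrac12\big|(2x-y-c)+2(y-x)\big|=\tfrac12|y-c| .
\end{equation}

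(a) Exclude the countably many values
\[
c=2\eta\,\frac{\sum_{i=0}^{s}\beta^iz_i}{\sum_{i=0}^{s}\beta^i},
\qquad s\ge0,\quad z_0,\dots,z_s\in\mathbb Z .
\]
We show by induction that $y_t=0$, $x_t\in\eta\mathbb Z$, and $\hat M_{t-1}=b_{t-1}E$ with $b_{t-1}\ne0$. This holds at $t=0$ with $b_{-1}=-c$.

Suppose it holds up to time $t$. Then $U_tU_t^\top$ and $V_tV_t^\top$ project onto the first $r$ coordinates, so $\Pt E=E$ and $\Pt F=0$. Thus $A_t=b_tE$, where, with $x_{-1}=0$,
\begin{equation}\label{eq:b}
b_t=\beta b_{t-1}+2x_t-c=\sum_{i=0}^{t+1}\beta^i(2x_{t-i}-c).
\end{equation}
The choice of $c$ gives $b_t\neq0$. Hence $A_t$ has rank exactly $r$, and every choice of singular vectors gives $\hat M_t=b_tE$ and $D_t=\sign(b_t)\,rE$. Therefore $y_{t+1}=0$ and $x_{t+1}=x_t-\eta\sign(b_t)$, which completes the induction. Now \eqref{eq:lower} gives $\|\nabla\Ls_c(W_t)\|_*\ge c/2\ge1/2$.

(b) The union of the excluded sets over $\eta=T^{-1/2}$, $T\ge1$, is countable. Choose $c$ outside it, and put $\kappa=\sum_{i\ge0}i\beta^i<\infty$. By \eqref{eq:b} and $|x_{t-i}-x_t|\le i\eta$,
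\[
\Big|b_t-(2x_t-c)\sum_{i=0}^{t+1}\beta^i\Big|\le2\kappa\eta .
\]
So $x_t$ moves by $\eta$ in the direction of $c/2$ whenever $|x_t-c/2|>\kappa\eta$. By induction,
\[
|x_t-c/2|\le\max\{c/2-t\eta,\ (\kappa+1)\eta\}.
\]
For $\eta=T^{-1/2}$ this gives $x_{T+1}\to c/2$, and hence $\Delta\to c^2/2-c^2/4=c^2/4$.

(c) Since $\|F\|_2=1/(d-r)$, we have $|y_t|\le tr\eta/(d-r)\le1/2$ in the stated range. The first assertion follows from \eqref{eq:lower}. For the second, take $\eta=(d-r)/(2rT)$ with $T$ large. As $\Delta\le1/2$, the guarantee implies $1/4\le C_1r/(d-r)+5C_2\eta$. Let $T\to\infty$.
\end{proof}

\subsection{Convergence Proofs}

Both lemmas apply to all three methods, and sums run over $0\le t\le T$. All expectations are finite, because $\|W_t-W_0\|_2\le t\eta$ and $\nu<\infty$.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumption~\ref{as:smooth}, $\operatorname{avg}\ip{G_t}{D_t}\le\B$.
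\end{lemma}

\begin{proof}
Since $\|D_t\|_2=1$,
\[
\Ls(W_t)-\Ls(W_{t+1})=\int_0^\eta\ip{\nabla\Ls(W_t-sD_t)}{D_t}\,ds
\ge\eta\ip{G_t}{D_t}-\eta\|G_t-\bar G_t\|_*-\frac{L\eta^2}2 .
\]
Sum over $t$, take expectations, and divide by $\eta(T+1)$.
\end{proof}

\begin{lemma}[Alignment]\label{lem:align}
If $0\le\beta\le1/3$, every run satisfies $\sum_t\|H_t\|_{(k)}\le10\sum_t\ip{H_t}{D_t}$.
\end{lemma}

\begin{proof}
Put $a_t=\|A_t\|_{(k)}$ and $\mu_t=\|\hat M_t\|_*$. From $H_t=A_t-\beta\hat M_{t-1}$ and \eqref{eq:polar},
\begin{equation}\label{eq:two}
\|H_t\|_{(k)}\le a_t+\beta\mu_{t-1},\qquad \ip{H_t}{D_t}\ge a_t-\beta\mu_{t-1}.
\end{equation}

We next bound the size of the buffer. Each method has $H_0V_0=G_0V_0$, so $U_0^\top A_0V_0=(1+\beta)\Sigma_0$ and $\mu_{-1}\le a_0$. For $t\ge0$, MoFaSGD and the probing variant have $\mu_t=a_t$. The full-step variant has $\mu_t\le\|\Pt A_t\|_*\le\sqrt2\,a_t$. Indeed, for unit vectors $u,v$, the matrix $\Pt(uv^\top)$ has rank at most $2$ and Frobenius norm at most $1$. Its nuclear norm is thus at most $\sqrt2$, and we sum over the singular value decomposition of $A_t$.

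In every case, therefore,
\[
\beta\sum_t\mu_{t-1}\le\frac{1+\sqrt2}3\sum_ta_t\le\frac9{11}\sum_ta_t .
\]
Summing \eqref{eq:two} gives $\sum_t\|H_t\|_{(k)}\le\frac{20}{11}\sum_ta_t$ and $\sum_t\ip{H_t}{D_t}\ge\frac2{11}\sum_ta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S'=\operatorname{avg}\|G_t\|_*$. Since $|S-S'|\le\nu$, it suffices to bound $S'$.

(a) The matrix $H_t=U_tU_t^\top G_t+(I-U_tU_t^\top)G_tV_tV_t^\top$ has rank at most $2r$, so $\|H_t\|_*\le2\|H_t\|_{(r)}$. Also $\ip{H_t}{D_t}\le\ip{G_t}{D_t}+\|G_t-H_t\|_*$. The two lemmas give
\[
S'\le2\operatorname{avg}\|H_t\|_{(r)}+\rho\le20(\B+\rho)+\rho .
\]
Conversely, $G_t-H_t=(I-U_tU_t^\top)G_t(I-V_tV_t^\top)$ gives $\rho\le S'$.

(b) Here $H_t=G_t$ and $k=d$, so the two lemmas give $S'\le10\B$.

(c) Since $D_t=D_t\Pi_t$, we have $\ip{H_t}{D_t}=\ip{G_t}{D_t}$. The two lemmas give $\operatorname{avg}\|H_t\|_{(r)}\le10\B$. Let $I_J$ be the coordinate projector of a block $J$. The matrix $H_tI_{J_t}=G_tI_{J_t}$ has rank at most $r$, so $\|H_t\|_{(r)}\ge\|G_tI_{J_t}\|_*$. As $J_t$ is uniform and independent of $G_t$, and $\sum_JI_J=I$,
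\[
\E\|H_t\|_{(r)}\ge\frac1q\sum_J\E\|G_tI_J\|_*\ge\frac1q\,\E\|G_t\|_* .
\]
Hence $S'\le10q\B$.
\end{proof}

\begin{remark}
For MoFaSGD and the probing variant, $\sum_t\mu_{t-1}\le\|G_0\|_{(r)}+\sum_ta_t$. Summing \eqref{eq:two} then gives, for every $\beta\in[0,1)$,
\[
\sum_t\|H_t\|_{(r)}\le\frac{1+\beta}{1-\beta}\sum_t\ip{H_t}{D_t}+\frac{2\beta}{1-\beta}\|G_0\|_{(r)} .
\]
Parts (a) and (c) thus extend to all $\beta<1$, with constants depending on $\beta$ and an extra term of order $\E\|G_0\|_{(r)}/T$ added to $\B$.
\end{remark}

\subsection{Necessity of the Corrections}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $\xi=2N$ with probability $1/(2N)$, and $\xi=0$ otherwise. Then $\E\xi=1$ and $\E|\xi-1|\le2$. Consider the two instances $\Ls_\pm(w,\xi)=\frac12(w^2+1)\mp\xi w$, with means $\frac12(w\mp1)^2$. Both satisfy the assumptions, and both have $\Delta\le1/2$.

Run the algorithm on both instances with the same samples and the same internal randomness. With probability at least $1/2$, all $N$ samples vanish and the two runs coincide. Since $|w-1|+|w+1|\ge2$ for every $w$, the two values of $S$ sum to at least $1$.
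\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Put $\lambda=(1-\beta)^{-1/2}>1$ and $W_0=0$, and define
\[
K=\begin{pmatrix}0&1\\1&-2\lambda\end{pmatrix},\qquad
R=\frac{K+\lambda I}{\sqrt{1+\lambda^2}},\qquad
\Ls(W)=\tfrac12\big(1+\ip KW\big)^2 .
\]
Assumption~\ref{as:smooth} holds with $L=\|K\|_*^2$. Call a unit vector $u$ \emph{admissible} if $u^\top Ku=0$ and $Ku$ is a unit vector. The vector $e_1$ is admissible. The matrix $R$ is orthogonal and commutes with $K$, so it preserves admissibility.

Let $X=\frac{\lambda}{1+\beta}e_1e_1^\top$, and write $3K-X=X'+X''$ with both summands of rank at most one. Let $G_0$ equal $X$, $X'$ or $X''$ with probability $1/3$ each, so $\E G_0=K=\bar G_0$. Then $\nu=O(1/T)$ and $\Delta\le1/2$, which gives the assertion about $\B+\nu$.

On the event $G_0=X$, we claim that for each $t\ge1$ we have $\ip K{W_t}=0$ and $\hat M_{t-1}=\lambda uu^\top$ for some admissible $u$. This holds at $t=1$ with $u=e_1$. If it holds at time $t$, then $G_t=K$. In the orthonormal basis $(u,Ku)$,
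\[
\Pt K=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
A_t=\begin{pmatrix}\beta\lambda&1\\1&0\end{pmatrix}.
\]
Since $\beta\lambda^2+1=\lambda^2$, the eigenvalues of $A_t$ are $\lambda$ and $-1/\lambda$. The first is larger in absolute value and has eigenvector $\lambda u+Ku$, a multiple of $Ru$. Thus $D_t=(Ru)(Ru)^\top$, $\hat M_t=\lambda D_t$ and $\ip K{D_t}=0$, which proves the claim.

The displayed form of $\Pt K$ also holds at $t=0$, with $u=e_1$. Hence, with probability at least $1/3$, we have $\|\Pt\bar G_t\|_*=2$ for all $t\ge0$.
\end{proof}

\end{document}
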